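# A SHORT PROOF OF CONSISTENCY FOR FUNCTIONAL SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ferré and Yao (2003) established the consistency of Sliced Inverse Regression for a Hilbert-valued regressor projected onto a growing number of empirical principal components. We give a short proof of their theorem, made of one operator identity and a compactness argument in finite dimension. The principal components are never compared with their population counterparts. Consequently, the two assumptions on the spacing of the covariance eigenvalues disappear, and the condition $\sqrt n\,\alpha_{k_n}^2\to\infty$ on the last retained eigenvalue is weakened to $\sqrt n\,\alpha_{k_n}\to\infty$. We also specify which directions are estimated, according to whether the slices are fixed or refined.

## 1. Introduction

When a real response $Y$ is to be explained by a curve $X$, it is convenient to summarize the curve by a few linear indexes. Sliced Inverse Regression (SIR), introduced by Li (1991) for multivariate data, finds such indexes without estimating the link function. It relies on the eigenvectors of $\Gamma^{-1}\Gamma_e$, where $\Gamma$ and $\Gamma_e$ are the covariance operators of $X$ and $E(X|Y)$. For curves, $\Gamma^{-1}$ is unbounded. Following Bosq (1991) and Cardot et al. (1999), Ferré and Yao (2003) invert the empirical covariance operator on its first $k_n$ eigenvectors only. Their main result, Theorem 3.1, is the convergence in norm of the resulting directions.

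Their proof symmetrizes the problem by means of $\Gamma^{-1/2}$. It then compares the empirical and population truncated inverses, as well as their square roots, one eigenvector at a time. This comparison takes up most of the argument and is the source of the spacing assumptions.

We know of no other proof of that theorem in its full generality, but several works are close to it. On the one hand, Lian (2015) and Chen et al. (2023) obtain rates of convergence under additional regularity conditions. On the other hand, Ferré and Villa (2006) replace truncation by a penalty. They use the analogue of our condition on $k_n$ and obtain the convergence of the first direction in the weaker norm induced by $\Gamma$. For the linear model, Hörmann and Kidziński (2015) remove all spacing conditions from the consistency of the principal component predictor, while their theorem on estimation keeps distinct eigenvalues.

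Our approach is to leave $T=\Gamma^{-1}\Gamma_e$ unsymmetrized and to insert it into the empirical version of the equation $\Gamma T=\Gamma_e$. The ingredients are classical. The resulting identity is the bias-variance decomposition of functional linear regression (see Cardot et al., 2007, and, for inverse regression with a ridge penalty, Choi et al., 2026). The bias is treated by the density argument of regularization theory (Engl et al., 1996), and the eigenvectors by the compactness argument of spectral approximation (Chatelin, 1983). An unsymmetrized operator is also used by Wu et al. (2013) for regularized kernel SIR. Our contribution is to show that these tools suffice for the truncated estimate, with no operator square root, no truncation of the true covariance and no perturbation bound for eigenvectors.

Section 2 presents the model. Section 3 states the theorem and compares it with the original one. Section 4 treats an example based on Brownian motion. All proofs are in the Appendix, that of the main theorem being Section 5.2.

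## 2. Functional Sliced Inverse Regression

Let $H$ be a real, separable, infinite dimensional Hilbert space, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The operator norm is written $\|\cdot\|_\infty$, and $(x\otimes y)z=(x,z)y$. Let $X$ be a centered, square integrable variable in $H$ whose covariance operator $\Gamma=E(X\otimes X)$ is injective. Being self-adjoint and injective, $\Gamma$ has dense range. Its eigenvalues $\alpha_1\ge\alpha_2\ge\dots>0$ tend to zero. The model is

$$Y=f((\beta_1,X),\dots,(\beta_K,X),\varepsilon),\tag{2.1}$$

with $\varepsilon$ independent of $X$ and $\beta_1,\dots,\beta_K$ linearly independent in $H$. Their span $\mathcal E$ is the Effective Dimension Reduction (EDR) space. Put $B=((\beta_1,X),\dots,(\beta_K,X))'$. Like Ferré and Yao, we assume throughout the linearity condition: for each $b\in H$, there is $C\in\mathbb R^K$ with $E((b,X)|B)=C'B$.

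The following result is due to Li (1991) and, in this setting, to Ferré and Yao (2003). Its proof is recalled in Appendix 5.1.

**Theorem 2.1.** *Almost surely, $E(X|Y)\in\Gamma\mathcal E$.*

Let $(I_s)$ be a finite partition of $\mathbb R$ into Borel sets, the slices. Put $p_s=P(Y\in I_s)$ and $\mu_s=E(X|Y\in I_s)$, slices of probability zero being ignored. Two operators have to be distinguished:

$$\Gamma_e=E\big(E(X|Y)\otimes E(X|Y)\big),\qquad \tilde\Gamma_e=\sum_s p_s\,\mu_s\otimes\mu_s .$$

The letter $M$ will stand for either of them.

**Corollary 2.2.** *The operator $T=\Gamma^{-1}M$ is defined and bounded on $H$, with values in $\mathcal E$. Its restriction to $\mathcal E$ is self-adjoint and nonnegative for the inner product $(\Gamma\cdot,\cdot)$.*

Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of this restriction. We denote by $\mathcal B$ the set of $\Gamma$-orthonormal bases $(b_1,\dots,b_K)$ of $\mathcal E$ such that $Tb_k=\lambda_kb_k$ for all $k$.

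**Remark 1** The set $\mathcal B$ is the object to be estimated. When the $\lambda_k$ are distinct, it consists of a single basis, up to the signs of its vectors.

## 3. Estimation of the EDR Space

Consider $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Let $\bar X$ be the mean of the $X_i$, let $\hat p_s$ be the proportion of the $Y_i$ in $I_s$, and let $\hat\mu_s$ be the mean of the corresponding $X_i$ (zero for an empty slice). Set

$$\Gamma_n=\frac1n\sum_iX_i\otimes X_i-\bar X\otimes\bar X,\qquad \Gamma_{en}=\sum_s\hat p_s\,\hat\mu_s\otimes\hat\mu_s-\bar X\otimes\bar X .$$

Let $\hat\alpha_1\ge\hat\alpha_2\ge\dots$ be the eigenvalues of $\Gamma_n$. Let $H_n$ be the span of its first $k_n$ eigenvectors and $P_n$ the orthogonal projector onto $H_n$. Here and below, ties are broken in any measurable way. We write $\Gamma_{n,k_n}^+$ for the generalized inverse of $\Gamma_{n,k_n}=P_n\Gamma_nP_n$. If $\hat\alpha_{k_n}>0$, then

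$$\Gamma_{n,k_n}^+\Gamma_n=\Gamma_n\Gamma_{n,k_n}^+=P_n,\qquad\|\Gamma_{n,k_n}^+\|_\infty=1/\hat\alpha_{k_n}.\tag{3.1}$$

Given a self-adjoint estimate $M_n$ of $M$, we estimate $T$ by

$$T_n=\Gamma_{n,k_n}^+M_n .$$

This operator has its values in $H_n$, and (3.1) gives

$$(\Gamma_nT_nx,y)=(M_nx,y)\qquad\text{for }x,y\in H_n.\tag{3.2}$$

Its restriction to $H_n$ is therefore self-adjoint for the inner product $(\Gamma_n\cdot,\cdot)$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_K$ be the $K$ largest eigenvalues of this restriction, and let $\hat\beta_1,\dots,\hat\beta_K\in H_n$ be associated $\Gamma_n$-orthonormal eigenvectors.

Every eigenvector of $T_n$ with a nonzero eigenvalue lies in $H_n$, where $\Gamma_n=\Gamma_{n,k_n}$. Thus, for $M_n=\Gamma_{en}$ and $\hat\lambda_K>0$, the $\hat\beta_k$ are exactly the estimates $\hat\beta_{k,k_n}$ of Ferré and Yao. Their error is

$$d_n=\inf_{(b_1,\dots,b_K)\in\mathcal B}\ \max_{k\le K}\|\hat\beta_k-b_k\| ,$$

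with the convention that $d_n=1$ unless $k_n\ge K$, $\hat\alpha_{k_n}>0$ and $\hat\lambda_K>0$.

Our assumptions are:

(A-1) $\lambda_K>0$,

(A-2) $E\|X\|^4<\infty$,

(A-3) $k_n\to\infty$ and $\sqrt n\,\alpha_{k_n}\to\infty$.

**Theorem 3.1.** *Suppose that either*

*(a) $M=\tilde\Gamma_e$ and $M_n=\Gamma_{en}$, the slices being fixed, or*

*(b) $M=\Gamma_e$ and $M_n$ is any self-adjoint estimate with $\|M_n-\Gamma_e\|_\infty=O_p(n^{-1/2})$.*

*Under (A-1), (A-2) and (A-3), $d_n\to_p0$. In particular, if the $\lambda_k$ are distinct and $(b_1,\dots,b_K)\in\mathcal B$, then, for a suitable choice of the signs of the $\hat\beta_k$,*

$$\|\hat\beta_k-b_k\|\longrightarrow_p0,\qquad k=1,\dots,K.$$

Appendix 5.2 contains the proof.

**Remark 2** These assumptions follow from those of Ferré and Yao. Condition (A-1) and $k_n\to\infty$ belong to their setting, and (A-2) is their (H-2). Their (H-4), namely $\sqrt n\,\alpha_{k_n}^2\to\infty$, implies the rest of (A-3) because $\alpha_{k_n}\le\alpha_1$. Their (H-6), that the $\lambda_k$ are distinct, serves only to identify each $b_k$ up to sign. We make no use of (H-1), that the $\alpha_j$ are distinct, or of (H-3), that

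$$(n\alpha_{k_n})^{-1/2}\sum_{j\le k_n}a_j\to0,\qquad\text{where } a_j=2\sqrt2\big/\min_{i\ne j}|\alpha_i-\alpha_j| .$$

**Remark 3** The original theorem is stated for $\Gamma_e$, and its proof takes $\|\Gamma_{en}-\Gamma_e\|_\infty=O_p(n^{-1/2})$ for granted at equation (5.11) of that paper. Whenever this relation holds, the theorem is contained in case (b). With fixed slices, however, $\Gamma_{en}$ converges to $\tilde\Gamma_e$, so that $\Gamma_e$ must in general be read as $\tilde\Gamma_e$. This is case (a). The distinction appears in Ferré and Villa (2006, Remark 5) and in Chen et al. (2023), and Section 4 shows that it cannot be ignored.

Theorem 3.1 thus covers both readings of the original statement. As a complement, the same argument shows that the sliced estimate does reach the eigenvectors of $\Gamma^{-1}\Gamma_e$ if the slices are refined (see Appendix 5.3).

**Theorem 3.2.** *Let the slices depend on $n$ and form nonrandom, nested, finite partitions which together generate the Borel sets of $\mathbb R$. Let $\pi_n$ be the smallest nonzero slice probability. Take $M=\Gamma_e$ and $M_n=\Gamma_{en}$. If (A-1), (A-2) and (A-3) hold and $n\pi_n\alpha_{k_n}^2\to\infty$, then $d_n\to_p0$.*

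Under (A-3), the last condition holds for any sufficiently slow refinement.

## 4. An Example

Let $X$ be a standard Brownian motion, viewed in $L^2([0,1])$. It is Gaussian, so the linearity condition and (A-2) hold. Here $\alpha_j=((j-\frac12)\pi)^{-2}$ and $a_j$ is of order $j^3$. Conditions (H-3) and (H-4) together amount to $k_n=o(n^{1/10})$, whereas (A-3) allows $k_n=o(n^{1/4})$.

To illustrate Remark 3, let $V_1,V_2$ be the first two unit eigenvectors of $\Gamma$. The vectors $\beta_j=V_j/\sqrt{\alpha_j}$ are $\Gamma$-orthonormal, and the indexes $\xi_j=(\beta_j,X)$ are independent standard normal variables. Take

$$Y=\operatorname{sign}(\xi_2)\exp(\xi_1)\tag{4.1}$$

and put $c=E|\xi_1|=\sqrt{2/\pi}$. In the basis $(\beta_1,\beta_2)$, the restriction of $T$ to $\mathcal E$ has entries $(M\beta_j,\beta_l)$.

Since $E((\xi_1,\xi_2)|Y)=(\xi_1,c\operatorname{sign}\xi_2)$, this matrix is $\operatorname{diag}(1,2/\pi)$ for $M=\Gamma_e$.

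Now use the slices $(-\infty,0]$, $(0,1]$ and $(1,\infty)$. Their probabilities are $\frac12,\frac14,\frac14$, and the corresponding means of $(\xi_1,\xi_2)$ are $(0,-c)$, $(-c,c)$ and $(c,c)$. The matrix is therefore $\operatorname{diag}(1/\pi,2/\pi)$ for $M=\tilde\Gamma_e$.

By Theorem 3.1(a), $\hat\beta_1$ converges in probability, up to sign, to $\beta_2$, although the leading eigenvector of $\Gamma^{-1}\Gamma_e$ is $\beta_1$. This happens for every $k_n\to\infty$ with $k_n=o(n^{1/10})$, hence under all the original assumptions.

## 5. Appendix

### 5.1. Proof of Theorem 2.1 and Corollary 2.2.

Let $b\perp\Gamma\mathcal E$ and $U=E((b,X)|B)=C'B$. Then

$$E(U^2)=E\big(U\,(b,X)\big)=\sum_kC_k(\Gamma\beta_k,b)=0 .$$

As $\varepsilon$ is independent of $X$, we get $E((b,X)|B,\varepsilon)=U=0$. Since $Y$ is a function of $(B,\varepsilon)$, it follows that $(b,E(X|Y))=0$ almost surely. Letting $b$ run through a countable orthonormal basis of $(\Gamma\mathcal E)^\perp$ proves the theorem.

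Each $\mu_s$ is an average of $E(X|Y)$, so it also lies in $\Gamma\mathcal E$. Hence $M$ has its values in the finite dimensional space $\Gamma\mathcal E$, which $\Gamma^{-1}$ maps boundedly onto $\mathcal E$. Finally, the form $(\Gamma Tx,y)=(Mx,y)$ is symmetric and nonnegative. □

### 5.2. Proof of Theorem 3.1.

We use the Courant–Fischer formula. Let $A$ be a self-adjoint operator for an inner product $\langle\cdot,\cdot\rangle$, either on a finite dimensional space or compact and nonnegative on a Hilbert space. Its $j$th largest eigenvalue, counted with multiplicity, is

$$\max_{\dim F=j}\ \min_{x\in F\setminus\{0\}}\frac{\langle Ax,x\rangle}{\langle x,x\rangle}.\tag{5.1}$$

*Step 1: reduction to a deterministic statement.* Put

$$\delta_n=\|\Gamma_n-\Gamma\|_\infty+\|M_n-M\|_\infty .$$

The mean of $n$ independent copies of a Hilbert variable $Z$ has mean squared error at most $E\|Z\|^2/n$. Apply this to $X$, $1_{Y\in I_s}$, $X1_{Y\in I_s}$ and, by (A-2), to $X\otimes X$, whose Hilbert–Schmidt norm is $\|X\|^2$. The operators $\Gamma_n$ and $\Gamma_{en}$ are functions of these means. These functions are Lipschitz near the expected values, where they equal $\Gamma$ and $\tilde\Gamma_e$. Hence $\delta_n=O_p(n^{-1/2})$ in both cases (a) and (b), and $\delta_n/\alpha_{k_n}\to_p0$ by (A-3).

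A sequence tends to zero in probability if and only if each subsequence has a further subsequence tending to zero almost surely. It is therefore enough to fix an outcome and a subsequence along which

$$\delta_n/\alpha_{k_n}\to0,\tag{5.2}$$

and to prove that $d_n\to0$ along it.

*Step 2: convergence of $T_n$.* The Rayleigh quotients of $\Gamma_n$ and $\Gamma$ differ by at most $\delta_n$, so (5.1) gives $|\hat\alpha_{k_n}-\alpha_{k_n}|\le\delta_n$. By (5.2), $\hat\alpha_{k_n}/\alpha_{k_n}\to1$. In particular, (3.1) holds for large $n$, and

$$\|(I-P_n)\Gamma\|_\infty\le\|(I-P_n)\Gamma_n\|_\infty+\delta_n\le\hat\alpha_{k_n}+\delta_n\to0 .$$

Thus $P_nx\to x$ for $x$ in the range of $\Gamma$. This range is dense and $\|I-P_n\|_\infty\le1$, so $P_nx\to x$ for all $x\in H$. As $\mathcal E$ has finite dimension,

$$\eta_n:=\sup_{x\in\mathcal E,\ \|x\|=1}\|x-P_nx\|\to0.\tag{5.3}$$

Now $M=\Gamma T$ and (3.1) yield the identity

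$$T_n-T=\Gamma_{n,k_n}^+\big[(M_n-M)-(\Gamma_n-\Gamma)T\big]-(I-P_n)T .$$

Since $T$ has its values in $\mathcal E$, we conclude that

$$\|T_n-T\|_\infty\le(1+\|T\|_\infty)\frac{\delta_n}{\hat\alpha_{k_n}}+\eta_n\|T\|_\infty\to0.\tag{5.4}$$

*Step 3: convergence of the eigenvectors.* By (5.3), the subspace $P_n\mathcal E$ of $H_n$ has dimension $K$ for large $n$. Taking $F=P_n\mathcal E$ in (5.1) and using (3.2), we get

$$\hat\lambda_K\ \ge\min_{x\in\mathcal E,\ \|x\|=1}\frac{(M_nP_nx,P_nx)}{(\Gamma_nP_nx,P_nx)}\ \longrightarrow\min_{x\in\mathcal E,\ \|x\|=1}\frac{(Mx,x)}{(\Gamma x,x)}=\lambda_K>0 .$$

Indeed, numerator and denominator converge uniformly on the unit sphere of $\mathcal E$, where $(\Gamma x,x)$ has a positive minimum. Since also $\hat\lambda_1\le\|T_n\|_\infty$, all the $\hat\lambda_k$ eventually lie in $[\lambda_K/2,\ \|T\|_\infty+1]$.

Put $\hat u_k=\hat\beta_k/\|\hat\beta_k\|$. By (5.4),

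$$\|\hat\lambda_k\hat u_k-T\hat u_k\|=\|(T_n-T)\hat u_k\|\to0.\tag{5.5}$$

The vectors $T\hat u_k$ are bounded in the finite dimensional space $\mathcal E$. From any subsequence we may thus extract another along which, for every $k\le K$, $T\hat u_k$ converges and $\hat\lambda_k$ tends to some $\ell_k>0$. By (5.5), $\hat u_k$ then tends to a unit vector $u_k\in\mathcal E$ with $Tu_k=\ell_ku_k$. Consequently,

$$\hat\beta_k=\frac{\hat u_k}{(\Gamma_n\hat u_k,\hat u_k)^{1/2}}\ \longrightarrow\ b_k:=\frac{u_k}{(\Gamma u_k,u_k)^{1/2}} .$$

The $\hat\beta_k$ are $\Gamma_n$-orthonormal, so the $b_k$ are $\Gamma$-orthonormal. They therefore form a basis of $\mathcal E$ which diagonalizes the restriction of $T$, with eigenvalues $\ell_1\ge\dots\ge\ell_K$. This forces $\ell_k=\lambda_k$ for all $k$, that is, $(b_1,\dots,b_K)\in\mathcal B$.

Every subsequence of $(d_n)$ thus has a further subsequence tending to zero, and so $d_n\to0$. □

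### 5.3. Proof of Theorem 3.2.

Let $\mathcal F_n$ be the $\sigma$-field generated by the events $\{Y\in I_s\}$ of the $n$th partition, and let $M^{(n)}$ be the corresponding operator $\tilde\Gamma_e$. It is the covariance operator of $E(X|\mathcal F_n)$, a martingale with values in $\Gamma\mathcal E$. As $\mathcal F_n$ increases to $\sigma(Y)$, this martingale converges in $L^2$ to $E(X|Y)$. Hence $M^{(n)}\to M$ in norm. Since $\Gamma^{-1}$ is bounded on $\Gamma\mathcal E$, we also have $T^{(n)}:=\Gamma^{-1}M^{(n)}\to T$ in norm.

To compare $\Gamma_{en}$ with $M^{(n)}$, write

$$e_s:=\sqrt{\hat p_s}\,\hat\mu_s-\sqrt{p_s}\,\mu_s=\sqrt{\hat p_s}\,(\hat\mu_s-\mu_s)+(\sqrt{\hat p_s}-\sqrt{p_s})\mu_s .$$

Conditionally on the slices in which $Y_1,\dots,Y_n$ fall, the second term is constant. The first is centered, with second moment at most $E(\|X-\mu_s\|^2\,|\,Y\in I_s)/n$. Moreover, $E(\sqrt{\hat p_s}-\sqrt{p_s})^2\le E(\hat p_s-p_s)^2/p_s\le1/n$. So $\rho_n^2=\sum_s\|e_s\|^2$ satisfies

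$$E\rho_n^2\le\frac1n\sum_sE(\|X\|^2\,|\,Y\in I_s)\le\frac{E\|X\|^2}{n\pi_n}.$$

As $\sum_sp_s\|\mu_s\|^2\le E\|X\|^2$, the Cauchy–Schwarz inequality gives

$$\|\Gamma_{en}-M^{(n)}\|_\infty\le\rho_n^2+2\rho_n(E\|X\|^2)^{1/2}+\|\bar X\|^2=o_p(\alpha_{k_n}).$$

Define $\delta_n$ with $M^{(n)}$ in place of $M$. Then $\delta_n/\alpha_{k_n}\to_p0$, and we may assume (5.2) as in Step 1. The operators $T^{(n)}$ are uniformly bounded and have their values in $\mathcal E$. Step 2, with $(M^{(n)},T^{(n)})$ in place of $(M,T)$, therefore gives (5.3) and $\|T_n-T^{(n)}\|_\infty\to0$. Thus $\Gamma_n\to\Gamma$, $M_n\to M$ and $T_n\to T$ in norm, and Step 3 applies unchanged. □

## References

[1] Bosq, D. (1991). Modelization, non-parametric estimation and prediction for continuous time processes. In: Roussas, G. (Ed.), *Nonparametric Functional Estimation and Related Topics*, NATO ASI Series, Kluwer, 509-529.

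[2] Cardot, H., Ferraty, F. and Sarda, P. (1999). Functional linear model. *Statist. Probab. Lett.* **45**, 11-22.

[3] Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models. *Probab. Theory Related Fields* **138**, 325-361.

[4] Chatelin, F. (1983). *Spectral Approximation of Linear Operators.* Academic Press, New York.

[5] Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

[6] Choi, C. F., Tang, Y. and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction. arXiv:2602.16606.

[7] Engl, H. W., Hanke, M. and Neubauer, A. (1996). *Regularization of Inverse Problems.* Kluwer, Dordrecht.

[8] Ferré, L. and Villa, N. (2006). Multilayer perceptron with functional inputs: an inverse regression approach. *Scand. J. Statist.* **33**, 807-823. arXiv:0705.0211.

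[9] Ferré, L. and Yao, A. F. (2003). Functional sliced inverse regression analysis. *Statistics* **37**, 475-488.

[10] Hörmann, S. and Kidziński, Ł. (2015). A note on estimation in Hilbertian linear models. *Scand. J. Statist.* **42**, 43-62. arXiv:1208.2895.

[11] Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316-342.

[12] Lian, H. (2015). Functional sufficient dimension reduction: convergence rates and multiple functional case. *J. Statist. Plann. Inference* **167**, 58-68.

[13] Wu, Q., Liang, F. and Mukherjee, S. (2013). Kernel sliced inverse regression: regularization and consistency. *Abstr. Appl. Anal.* **2013**, Article 540725.
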